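\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amssymb,amsmath,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}

\title{Elementary global analysis of endocrine regulation\\ with a slope-restricted second feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rhythms in hormone levels are often modeled by Goodwin's oscillator and by its extension with a second negative feedback. Taghvafard, Proskurnikov and Cao described the limit sets of this three-dimensional extension, assuming that both feedbacks are $C^1$ and non-increasing and that the second one obeys a slope restriction. Their argument, like the alternative one through competitive systems, rests on a Poincar\'e--Bendixson theorem for non-planar systems. In this paper, we prove their theorem directly, under the same assumptions. We use no Poincar\'e--Bendixson theorem, not even the planar one, and no Jordan curve theorem. Their place is taken by one exponential estimate, a telescoping sum and the intermediate value theorem. The conclusion is somewhat stronger, since homoclinic limit sets are excluded: every solution converges to the equilibrium or to a periodic orbit. If the linearization at the equilibrium has an eigenvalue with positive real part, the stable manifold theorem then shows that almost all solutions converge to periodic orbits.
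\end{abstract}

\section{Introduction}

The blood levels of many hormones are controlled by a chain of three glands, in which each gland stimulates the next one and the last hormone suppresses the earlier stages. The simplest description of such a chain is \emph{Goodwin's oscillator}~\cite{Goodwin}, applied to testosterone regulation in~\cite{WRSmith}. It has a single feedback loop, and instability of its equilibrium has long been known to produce a periodic orbit~\cite{Hastings}. In reality the last hormone acts on both preceding glands. Models that include the second feedback~\cite{Bairagi} lose the \emph{cyclic} structure on which the classical theory depends.

Taghvafard, Proskurnikov and Cao~\cite{TPC} gave a global analysis of such a model with two non-increasing feedbacks. Their main result~\cite[Theorem~11]{TPC} assumes a bound on the slope of the second feedback. It states that each $\omega$-limit set is the equilibrium, a closed orbit, or the equilibrium together with a homoclinic trajectory, and that for an unstable equilibrium the first case occurs only on a null set of initial conditions. The proof brings the model to a tridiagonal form and then invokes the Poincar\'e--Bendixson theorem for monotone feedback systems~\cite{MPSmith,Elkhader,MPSell}, where nearly all of the work is done.

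The shortest earlier route known to us goes through the theory of three-dimensional \emph{competitive} systems of Hirsch and H.L.~Smith~\cite{Hirsch82,Hirsch90,HSmith86,HSmith95}, since the tridiagonal form becomes competitive after a change of sign. Related results come from the theory of R.A.~Smith~\cite{RSmith80,RSmith87,Anikushin} and from that of strongly 2-cooperative systems~\cite{WeissMargaliot}. For $C^2$ systems of the latter class with a suitable unstable equilibrium, Katz, Giordano and Margaliot~\cite{KGM24,KGM25} have found explicit sets of initial conditions that lead to periodic orbits. Each of these approaches relies on a general theorem of Poincar\'e--Bendixson type.

In this paper, we show that the model needs no such theorem. Under the assumptions of~\cite{TPC}, including the slope bound, we prove that every solution tends to the equilibrium or to a closed orbit. The idea is to follow the curve $(T,\dot T)$, where $T$ is the level of the last hormone. If this curve does not meet itself, then the maxima of $T$ are eventually monotone, and so are the minima, by the intermediate value theorem. If it keeps meeting itself, then a telescoping sum gives another solution with the same $\omega$-limit set, which is either periodic or has a curve without self-intersections. Beyond the basic theory of differential equations, the only result we quote is the stable manifold theorem, and it serves only for the assertion about almost all solutions.

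Sections~\ref{sec.model} and~\ref{sec.local} describe the model and its equilibrium. In Section~\ref{sec.main} we state the theorem and compare the argument with earlier ones. The proof is given in Section~\ref{sec.proof}, and Section~\ref{sec.concl} contains closing remarks.

\section{The Goodwin--Smith model with a second feedback}\label{sec.model}

Let $R$, $L$ and $T$ denote the levels of the releasing, tropic and effector hormones. The model studied in~\cite{TPC} is
\begin{equation}\label{eq.sys}
\begin{aligned}
\dot R&=-b_1R+f_1(T),\\
\dot L&=g_1R-b_2L+f_2(T),\\
\dot T&=g_2L-b_3T.
\end{aligned}
\end{equation}
Here $b_i$ are clearing rates, $g_i$ are feedforward gains, and $f_1,f_2$ are the two inhibitory feedbacks. Goodwin's oscillator is the case $f_2\equiv0$. Our standing hypothesis is that of~\cite{TPC}.

\begin{assum}\label{ass.basic}
The numbers $b_1,b_2,b_3,g_1,g_2$ are positive, and $f_1,f_2\in C^1[0,\infty)$ satisfy $f_1>0$, $f_2\ge0$, $f_1'\le0$, $f_2'\le0$.
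\end{assum}

With $X=(R,L,T)^\top$, the system reads
\begin{equation}\label{eq.vec}
\dot X=AX+F(T),\qquad
A\triangleq\begin{pmatrix}-b_1&0&0\\ g_1&-b_2&0\\ 0&g_2&-b_3\end{pmatrix},\quad
F\triangleq\begin{pmatrix}f_1\\ f_2\\ 0\end{pmatrix}.
\end{equation}
Inequalities between vectors or matrices are meant entrywise. The matrix $A$ is Hurwitz, $e^{At}\ge0$ for $t\ge0$, and $0\le F(T)\le F(0)$. By variation of constants, a solution with $X(0)\ge0$ exists for all $t\ge0$, stays non-negative and is bounded together with $\dot X$. Only non-negative solutions are considered below. They are of class $C^2$, and we write $\varphi_t(p)$ for the one that starts at $p$.

The \emph{$\omega$-limit set} $\omega(X)$ consists of the partial limits of $X(t)$ as $t\to\infty$. We call a solution \emph{complete} if it is defined and bounded on all of $\R$. By the Arzel\`a--Ascoli theorem, whenever $\sigma_n\to\infty$, a subsequence of the shifts $X(\cdot+\sigma_n)$ converges locally uniformly to a complete solution. In particular, a complete solution passes through each point of $\omega(X)$.

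\section{The equilibrium and its instability}\label{sec.local}

At an equilibrium one has $R=f_1(T)/b_1$, $L=b_3T/g_2$ and
\[
b_1b_2b_3T=g_2\bigl(g_1f_1(T)+b_1f_2(T)\bigr).
\]
The right-hand side is positive and non-increasing, so there is exactly one root $T^0>0$, and hence exactly one equilibrium $E^0$. If $T(t)$ converges along a solution, then so does the input $F(T(t))$ of the stable linear system~\eqref{eq.vec}. Therefore $X(t)$ converges too, and its limit must be $E^0$.

The Jacobian matrix at $E^0$ has the characteristic polynomial
\[
\chi(\lambda)=(\lambda+b_1)\bigl[(\lambda+b_2)(\lambda+b_3)-g_2f_2'(T^0)\bigr]-g_1g_2f_1'(T^0).
\]
Its coefficients are positive and its roots sum to $-a$, where $a\triangleq b_1+b_2+b_3$. The Routh--Hurwitz discriminant of~\cite{TPC} can be written as
\[
\Theta_0\triangleq\chi(-a)=g_2\bigl[(b_2+b_3)f_2'(T^0)-g_1f_1'(T^0)\bigr]-(b_1+b_2)(b_1+b_3)(b_2+b_3).
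\]
A root with positive real part exists exactly when $\Theta_0>0$, and this is what \emph{unstable} means both in~\cite{TPC} and here. In this case $\chi$ has a real root $\lambda_1<-a$. The other two roots have the sum $-a-\lambda_1>0$ and the product $\chi(0)/|\lambda_1|>0$, so their real parts are positive. We have obtained the following.

\begin{lem}\label{lem.local}
Under Assumption~\ref{ass.basic}, system~\eqref{eq.sys} has a single equilibrium $E^0$, which lies inside the positive octant. Every solution along which $T(t)$ has a limit tends to $E^0$. If $\Theta_0>0$, the Jacobian matrix at $E^0$ has one negative eigenvalue and two eigenvalues with positive real parts.
\end{lem}

\section{Limit sets of the solutions}\label{sec.main}

\subsection{Convergence to closed orbits}

By a \emph{closed orbit} we mean the trajectory of a non-constant periodic solution.

\begin{thm}\label{thm.main}
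Let Assumption~\ref{ass.basic} be satisfied, together with the slope restriction
\begin{equation}\label{eq.slope}
\sup_{T\ge0}|f_2'(T)|\le\frac{(b_3-b_2)^2}{4g_2}.
\end{equation}
\begin{enumerate}
\item For every solution $X$ of~\eqref{eq.sys}, the set $\omega(X)$ is either $\{E^0\}$ or a closed orbit.
\item If $\Theta_0>0$, then $\omega(X)$ is a closed orbit unless $X(0)$ belongs to a set of zero Lebesgue measure, formed by $E^0$ and at most two other trajectories.
\end{enumerate}
\end{thm}

Theorem~\ref{thm.main} contains~\cite[Theorem~11]{TPC}: the hypotheses are the same, and the homoclinic alternative has been removed from the conclusion. Since~\eqref{eq.slope} is trivially true for $f_2\equiv0$, the classical model is covered as well.

\begin{cor}
Let Assumption~\ref{ass.basic} hold with $f_2\equiv0$. Then every solution tends to $E^0$ or to a closed orbit. If $\Theta_0>0$, almost every solution tends to a closed orbit.
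\end{cor}

\begin{rem}
Statement~1 includes the non-hyperbolic case $\Theta_0=0$. Moreover, $f_1'$ may vanish, even on intervals, so no strict sign or irreducibility condition has to be checked. For a hyperbolic saddle of an irreducible competitive system, the exclusion of homoclinic limit sets is already known~\cite[Chapter~3]{HSmith95}; see also~\cite{KGM24}.
\end{rem}

\subsection{Relation to Poincar\'e--Bendixson theory}

Written out in full, the proof through competitive systems~\cite[Chapter~3]{HSmith95} has five stages. One shows that limit sets are unordered, realizes the flow on a limit set by a planar Lipschitz vector field, and applies the planar Poincar\'e--Bendixson theorem. The projected set is not known to be a limit set of the planar field, so a further argument is needed to reduce it to one orbit. Finally, limit sets containing the equilibrium are treated separately. The proof below constructs no planar flow and uses no plane topology, and statement~1 is obtained without looking at the eigenvalues at $E^0$. The price is generality: we exploit the form of~\eqref{eq.sys} and do not reprove the general theorems.

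Several ingredients are borrowed. The coordinates~\eqref{eq.z} are those of~\cite{TPC}, up to scaling and a sign. Preservation of order in reversed time, and the resulting injective projection of limit sets, go back to Hirsch~\cite{Hirsch82}. Exponentially weighted estimates that make a projection injective on complete solutions, and the replacement of a solution by a better one that tracks it, are ideas of R.A.~Smith~\cite{RSmith80,RSmith87} and of inertial manifold theory~\cite{FST,Anikushin}. The plane of one variable and its derivative was used in~\cite{KaplanYorke,MPSmith}, and Lemma~\ref{lem.spiral} is an elementary form of the classical monotonicity of returns to a transversal. What we add is the reduction by a telescoping sum (Lemma~\ref{lem.track}), which makes this elementary form sufficient, and the resulting direct passage to a closed orbit.

\section{Proof of Theorem~\ref{thm.main}}\label{sec.proof}

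Assumption~\ref{ass.basic} and~\eqref{eq.slope} are in force throughout this section. Define a linear map $\pi:\R^3\to\R^2$ by $\pi(R,L,T)\triangleq(T,\,g_2L-b_3T)$. Along a solution,
\[
\pi X=(T,\dot T),\qquad \pi\dot X=(\dot T,\ddot T).
\]
Put $c\triangleq(b_2+b_3)/2$ and $\gamma\triangleq\min(b_1,c)>0$, and introduce the linear coordinates $z=SX$,
\begin{equation}\label{eq.z}
z_1\triangleq T,\qquad z_2\triangleq-(g_2L-b_3T)-cT,\qquad z_3\triangleq g_1g_2R.
\end{equation}
We use the norm $|X|\triangleq|z_1|+|z_2|+|z_3|$. Eliminating $L$ from~\eqref{eq.sys} gives $\ddot T+2c\dot T+b_2b_3T=z_3+g_2f_2(T)$. Since $z_2=-\dot T-cT$, the system becomes
\begin{equation}\label{eq.comp}
\begin{aligned}
-\dot z_1&=cz_1+z_2,\\
-\dot z_2&=h(z_1)+cz_2+z_3, &\qquad h(T)&\triangleq\tfrac14(b_3-b_2)^2T+g_2f_2(T),\\
-\dot z_3&=k(z_1)+b_1z_3, &\qquad k(T)&\triangleq-g_1g_2f_1(T).
\end{aligned}
\end{equation}
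Here $k'\ge0$, and $h'\ge0$ by~\eqref{eq.slope}. This is the only use of the slope restriction. We need three lemmas, the first of which is the exponential estimate.

\begin{lem}\label{lem.decay}
Let $\xi$ be the difference of two solutions or the derivative of a solution. If $\pi\xi(\tau)=0$, then $e^{\gamma t}|\xi(t)|$ is non-increasing for $t\le\tau$.
\end{lem}

\begin{proof}
By~\eqref{eq.comp}, the function $\zeta(t)\triangleq e^{\gamma t}S\xi(t)$ satisfies
\[
\zeta(t)=\zeta(\tau)+\int_t^\tau B(s)\zeta(s)\,ds,\qquad
B(s)=\begin{pmatrix}c-\gamma&1&0\\ \alpha(s)&c-\gamma&1\\ \beta(s)&0&b_1-\gamma\end{pmatrix}\ge0.
\]
For a difference, $\alpha$ and $\beta$ are the averages of $h'$ and $k'$ between the two values of $T$. For a derivative, $\alpha=h'(T)$ and $\beta=k'(T)$. The condition $\pi\xi(\tau)=0$ means that $\zeta_1(\tau)=\zeta_2(\tau)=0$. Changing the sign of $\zeta$ if necessary, we may thus assume that $\zeta(\tau)\ge0$. All Picard iterates of the integral equation are then non-negative for $t\le\tau$. Hence $\zeta\ge0$ and $\dot\zeta=-B\zeta\le0$ there, so $e^{\gamma t}|\xi|=\zeta_1+\zeta_2+\zeta_3$ does not increase.
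\end{proof}

If $\xi$ is the difference of two complete solutions and $\pi\xi(\tau)=0$, then $|\xi(\tau)|\le e^{-\gamma(\tau-t)}|\xi(t)|\to0$ as $t\to-\infty$. Shifts of complete solutions are complete, so
\begin{equation}\label{eq.inj}
\pi\text{ is injective on the union of the trajectories of all complete solutions.}
\end{equation}
In particular, $\pi$ is injective on every $\omega$-limit set. The next lemma deals with solutions whose projections keep meeting themselves.

\begin{lem}\label{lem.track}
Let $X$ be a solution such that $t\mapsto\pi X(t)$ is not injective on any ray $[t_*,\infty)$. Then there is a complete solution $Y$ with $|X(t)-Y(t)|\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
Choose positive numbers $\tau_n\to\infty$ and $s_n$ with $\pi X(\tau_n+s_n)=\pi X(\tau_n)$. Since $X$ and $\dot X$ are bounded, there is a constant $C$ such that $|X(s)-X(0)|\le C(1-e^{-\gamma s})$ for all $s\ge0$. Lemma~\ref{lem.decay}, applied to $X(\cdot+s_n)-X$, gives
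\[
|X(t+s_n)-X(t)|\le C\bigl(e^{-\gamma t}-e^{-\gamma(t+s_n)}\bigr),\qquad 0\le t\le\tau_n.
\]
Let $\sigma_n$ be the least integer multiple of $s_n$ with $\sigma_n\ge\tau_n/2$. For $0\le t\le\tau_n/2$, this inequality applies at each of the instants $t,\,t+s_n,\ldots,\,t+\sigma_n-s_n$. The sum telescopes to
\[
|X(t+\sigma_n)-X(t)|\le Ce^{-\gamma t},\qquad 0\le t\le\tau_n/2.
\]
As $\sigma_n\to\infty$, a subsequence of $X(\cdot+\sigma_n)$ converges to a complete solution $Y$, and $|Y(t)-X(t)|\le Ce^{-\gamma t}$ for all $t\ge0$.
\end{proof}

The last lemma concerns an arbitrary scalar function.

\begin{lem}\label{lem.spiral}
Let $u\in C^2[t_*,\infty)$ be bounded and have no limit at $\infty$. Suppose that $t\mapsto(u(t),\dot u(t))$ is injective and that $\dot u,\ddot u$ have no common zero. Then the zeros of $\dot u$ form a sequence $t_0<t_1<\cdots$ tending to $\infty$, and the sequences $u(t_{2n})$ and $u(t_{2n+1})$ converge to different limits.
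\end{lem}

\begin{proof}
The zeros of $\dot u$ are simple, so they have no finite accumulation point and are alternately minima and maxima of $u$. There are infinitely many of them, since otherwise $u$ would be eventually monotone and would converge.

Put $m_n\triangleq u(t_n)$ and let $I_n$ be the closed interval with the ends $m_n$ and $m_{n+1}$. On $[t_n,t_{n+1}]$ the function $u$ is strictly monotone, so $\dot u=v_n(u)$, where $v_n$ is continuous on $I_n$ and vanishes only at its ends. The functions $v_n$ and $v_{n+2}$ have the same sign.

The inclusion $I_{n+1}\subseteq I_n\cap I_{n+2}$ is impossible (Fig.~\ref{fig.cross}). Indeed, $|v_{n+2}|-|v_n|$ would then be defined on $I_{n+1}$, non-negative at $m_{n+1}$ and non-positive at $m_{n+2}$. It would therefore vanish somewhere, and the curve $(u,\dot u)$ would visit the same point during $[t_n,t_{n+1}]$ and during $[t_{n+2},t_{n+3}]$.

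The intervals $I_n$ and $I_{n+1}$ lie on the same side of their common end $m_{n+1}$, so one of them contains the other. By the previous paragraph, $I_{n+1}\subseteq I_n$ thus forces $I_{n+2}\subseteq I_{n+1}$. Hence the intervals either expand for all $n$ or shrink from some index on. In both cases their left ends (the minima) and their right ends (the maxima) converge. The two limits differ because $u$ has no limit.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.1]
\draw[->] (-1.2,0)--(5.4,0) node[right]{$u$};
\draw[->] (-1,-1.1)--(-1,1.7) node[above]{$\dot u$};
\draw[thick,->] (0,0) arc (180:0:1.5) arc (0:-180:1) arc (180:0:1.5);
\fill (2,1.414) circle (2pt);
\node[below left] at (0,0) {\small $m_n$};
\node[below left] at (1,0) {\small $m_{n+2}$};
\node[below right] at (3,0) {\small $m_{n+1}$};
\node[below right] at (4,0) {\small $m_{n+3}$};
\node at (0.15,1.25) {\small $v_n$};
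\node at (4.0,1.25) {\small $v_{n+2}$};
\end{tikzpicture}
\caption{If $I_{n+1}$ lies in both $I_n$ and $I_{n+2}$, the graphs of $v_n$ and $v_{n+2}$ meet.}
\label{fig.cross}
\end{figure}

\begin{proof}[Proof of statement 1]
Let $X$ be a solution that does not tend to $E^0$. We may assume that $\pi X$ is injective on a ray. Otherwise, take the complete solution $Y$ from Lemma~\ref{lem.track}, for which $\omega(Y)=\omega(X)\ne\{E^0\}$. By~\eqref{eq.inj}, either $Y$ is periodic, and we are done, or $\pi Y$ is injective, and we replace $X$ by $Y$.

The vector $\pi\dot X=(\dot T,\ddot T)$ cannot vanish at arbitrarily large times. If it did, Lemma~\ref{lem.decay} would give $|\dot X(t)|\le e^{-\gamma t}|\dot X(0)|$ for all $t\ge0$, and $X$ would converge. Also, $T$ has no limit, by Lemma~\ref{lem.local}. So Lemma~\ref{lem.spiral} applies to $u=T$ on some ray: the points $\pi X(t_n)=(T(t_n),0)$ converge to one limit for even $n$ and to another for odd $n$. Since $X$ is bounded and $\pi$ is injective on $\omega(X)$, it follows that
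\begin{equation}\label{eq.pq}
X(t_{2n})\to p,\qquad X(t_{2n+1})\to q,\qquad p\ne q.
\end{equation}
Shifting the index by one if necessary, we may assume that $q\ne E^0$.

We claim that the differences $t_{2n+1}-t_{2n}$ are bounded. If they are not, a subsequence of $X(\cdot+t_{2n+1})$ converges to a complete solution $Y$ with $Y(0)=q$ whose third component $T_Y$ is monotone on $(-\infty,0]$. Differentiating~\eqref{eq.vec}, and using that $A$ is Hurwitz and $\dot Y$ is bounded, we get
\begin{equation}\label{eq.conv}
\dot Y(t)=\int_{-\infty}^te^{A(t-s)}F'(T_Y(s))\,\dot T_Y(s)\,ds .
\end{equation}
Here $e^{A(t-s)}F'\le0$. Thus, if $\dot T_Y\ge0$ on $(-\infty,0]$, the third row of~\eqref{eq.conv} gives $\dot T_Y\le0$ there, and vice versa. So $\dot T_Y=0$ on $(-\infty,0]$, and~\eqref{eq.conv} yields $\dot Y(0)=0$. This contradicts $q\ne E^0$ and proves the claim.

Let $\theta$ be a partial limit of $t_{2n+1}-t_{2n}$. By~\eqref{eq.pq}, $\varphi_\theta(p)=q$, whence $\theta>0$ and $p\ne E^0$. The same argument with $p$ in place of $q$ now shows that the differences $t_{2n+2}-t_{2n+1}$ are bounded and that $\varphi_{\theta'}(q)=p$ for some $\theta'>0$. Hence $p$ lies on a closed orbit $\Gamma$, and $\Gamma\subseteq\omega(X)$ by invariance. Finally, let $D\triangleq\sup_n(t_{2n+2}-t_{2n})<\infty$. By continuous dependence on initial data, $X(t_{2n}+t)\to\varphi_t(p)$ uniformly in $t\in[0,D]$. The intervals $[t_{2n},t_{2n}+D]$ cover a ray, so $\omega(X)=\Gamma$.
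\end{proof}

\begin{proof}[Proof of statement 2]
We use the stable manifold theorem~\cite[Chapter~IX]{Hartman} in the following form. Suppose that the Jacobian matrix of a $C^1$ vector field at an equilibrium has one simple negative eigenvalue, while all its other eigenvalues have positive real parts. Then there is an embedded $C^1$ arc $W$ through the equilibrium such that every solution tending to the equilibrium lies in $W$ for all large $t$.

By Lemma~\ref{lem.local}, this applies to $E^0$ when $\Theta_0>0$. A non-constant solution tending to $E^0$ eventually stays in one of the two halves of $W\setminus\{E^0\}$, and so passes through all points of that half close enough to $E^0$. By uniqueness, two solutions using the same half lie on the same trajectory. Thus the initial conditions attracted to $E^0$ consist of $E^0$ and at most two other trajectories. These are $C^1$ curves and have zero measure. For all remaining initial conditions, $\omega(X)$ is a closed orbit by statement~1.
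\end{proof}

\section{Conclusions and open questions}\label{sec.concl}

For the two-feedback model~\eqref{eq.sys}, under Assumption~\ref{ass.basic} and the slope restriction~\eqref{eq.slope}, the main theorem of~\cite{TPC} has been proved without Poincar\'e--Bendixson theory, and its homoclinic alternative has been eliminated. The slope restriction enters only through Lemma~\ref{lem.decay}, so any other condition that yields this estimate, in some norm and with some $\gamma>0$, leads to the same conclusions. We have not addressed whether the restriction can be dropped altogether, a question raised in~\cite{TPC}, nor how many closed orbits the system can have.

\end{document}
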